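\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\s}{\mathsf{s}}
\newcommand{\eps}{\varepsilon}

\title{Tracking blended trajectories under total asynchrony\\ with in-order messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heo, Shim, and Lee showed that a synchronous discrete-time network eventually follows its contractive blended dynamics within $O(1/k)$, where $1/k$ scales the node updates. We extend this result to moving trajectories of totally asynchronous networks. The graph is strongly connected and the node dynamics are Lipschitz. Update times, delays, and losses are arbitrary, provided that no agent replaces a message by an older one. We show that such a network carries local clocks that agree within $O(1/k)$ on every schedule. On these clocks, agents that start together follow one blended trajectory within $O(1/k)$ on each finite interval, without any stability assumption. The bound holds for all time if the trajectory is bounded and attracting in a possibly time-varying metric, and if, for the explicit update, all self-weights are positive. Initial errors then decay exponentially; they must be small if the attraction is only local. The constants and the threshold on $k$ are independent of the schedule, and the node dynamics may depend on time through the local clocks. Examples show that neither the ordering condition nor the self-weight condition can be removed.
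\end{abstract}

\section{Introduction}

The blended dynamics approach designs a distributed algorithm by prescribing one differential equation and dividing its vector field among the agents. It was developed in continuous time in \cite{JKim,LeeShim} and transferred to discrete time, with repeated coupling steps, in \cite{JWKim}. Heo, Shim, and Lee \cite{Heo} recently studied the single-step structure
\begin{equation}\label{eq:sync}
x_i[n+1]=\frac{a_i}{k}f_i(x_i[\,\cdot\,])+b_ix_i[n]+c_i\sum_{j\in\cN_i}\alpha_{ij}x_j[n],
\qquad i\in\cN:=\{1,\dots,N\},
\end{equation}
where $x_i[n]\in\R^m$. Their main result \cite[Theorem~2]{Heo} assumes that the $f_i$ are globally Lipschitz and that the blended dynamics is contractive in a constant metric. For large $k$, each $x_i$ then eventually stays within $O(1/k)$ of a scaled blended trajectory $p_i\s$. Since the system is autonomous, this trajectory tends to an equilibrium. Robustness to asynchrony motivates \eqref{eq:sync}, but the analysis in \cite{Heo} requires all agents to update together with current data.

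We remove this requirement. We consider
\begin{equation}\label{eq:async}
x_i[n+1]=(1-\theta_i[n])x_i[n]+\theta_i[n]\Big(\frac{a_i}{k}f_i(t_i[\,\cdot\,],x_i[\,\cdot\,])+b_ix_i[n]+c_i\sum_{j\in\cN_i}\alpha_{ij}x_j[\tau_{ij}(n)]\Big).
\end{equation}
The gain $\theta_i[n]\in[0,1]$ is arbitrary, and $\theta_i[n]=0$ means that agent $i$ is idle. The integer $\tau_{ij}(n)\in[0,n]$ indexes the message from $j$ that agent $i$ holds. The scalar $t_i$ is a local clock, defined in \eqref{eq:clock}. When the $f_i$ are autonomous, the clock appears only in the analysis.

Our only condition on the schedule is that each $\tau_{ij}(\cdot)$ is nondecreasing. Let $\s(\cdot)$ be a bounded blended trajectory that is attracting in a possibly time-varying metric. For large $k$, Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:main}
\|x_i[n]-p_i\s(t_i[n])\|\le Ce^{-ct_i[n]}R+\frac Ck
\qquad\text{for all } n\ge0,\ i\in\cN,
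\end{equation}
where $R$ is the initial error. The explicit update needs $b_i>0$ for all $i$, and $R$ must be small if the attraction is only local. The constants and the threshold on $k$ do not depend on the schedule, and the clocks differ by $O(1/k)$. Thus asynchrony changes the speed at which the network moves along the blended trajectory, but changes neither the trajectory nor the order of accuracy. Theorem~\ref{thm:finite} gives the finite-horizon counterpart without any stability assumption.

The closest work on delays is that of Jeong, Lee, and Shim \cite{Jeong}. They prove in continuous time that contractive blended dynamics survives constant delays and is slowed by an explicit factor. Their threshold and error constant depend on a bound on the delays, and they leave time-varying delays and other stability conditions open. We treat both in discrete time. Their node dynamics may depend on physical time, whereas ours depend on $t_i$, so our results do not contain theirs. This difference is unavoidable, because an agent that is idle for an arbitrarily long period cannot follow a signal given in physical time.

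Related work on asynchronous optimization concerns convergence to a fixed point. The model of total asynchrony is that of \cite{BT}. Wu et al.\ \cite{Wu} prove that decentralized gradient descent converges in this model with delay-free step sizes when every local cost is strongly convex. The gradient-tracking method of \cite{Tian} assumes bounded delays, and the limit of asynchronous gradient-push can depend on the update rates \cite{Assran}. Here the individual dynamics may be unstable, need not be gradients, and the whole trajectory is controlled.

The proofs rest on two tools. The first is a conservation law for the clocks (Lemma~\ref{lem:clock}). It shows that a message may be arbitrarily old in iterations, but is never more than $O(1/k)$ old on the clocks. No agent has to wait, as it would under a synchronizer \cite{Awerbuch}. The monotonicity step in its proof is a classical device for asynchronous iterations \cite{BT}. The second tool is a family of convex Lyapunov functions, one for each agent, which avoids any estimate of the speed of consensus. It adapts the Poisson-equation correctors of the perturbed test function method \cite{Kushner,Evans}.

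Section~\ref{sec:analysis} states the results. Section~\ref{sec:design} discusses the design rules they impose, and Section~\ref{sec:app} gives applications. The Appendix contains the proofs.

\textbf{Convention:} As in \cite{Heo}, $[\,\cdot\,]$ stands for $[n]$ in the explicit update and for $[n+1]$ in the implicit update.

\subsection{Notation and preliminaries}

We write $\|\cdot\|$ for the Euclidean norm and put $\eps:=1/k$. The digraph has $N\ge2$ nodes and no self-loops. Its in-neighbor sets are $\cN_i$, and $\alpha_{ij}>0$ for $j\in\cN_i$, while $\alpha_{ij}=0$ otherwise. Let $\mathcal W:=\operatorname{diag}(b_i)+[c_i\alpha_{ij}]$.

\begin{assumption}\label{as:net}
The graph is strongly connected, $b_i\ge0$ and $c_i>0$ for all $i$, and $\mathcal W$ has spectral radius one.
\end{assumption}

By the Perron--Frobenius theorem there are positive vectors $p,q$ with $\mathcal Wp=p$, $q^\top\mathcal W=q^\top$, and $q^\top p=1$. Set
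\[
P_{ij}:=\mathcal W_{ij}p_j/p_i,\qquad \pi_i:=p_iq_i,\qquad b:=\min_ib_i .
\]
Then $P$ is an irreducible stochastic matrix with stationary distribution $\pi$ and $P_{ii}=b_i$. Let $h_{ij}$ be the mean hitting time of $j$ from $i$, so that $h_{jj}=0$ and $h_{ij}=1+\sum_lP_{il}h_{lj}$ for $i\ne j$. Finally, let
\[
Z:=(I-P+1_N\pi^\top)^{-1}-1_N\pi^\top,\qquad \gamma:=\max_i\sum_j|Z_{ij}| .
\]
We have $(I-P)Z=I-1_N\pi^\top$. Comparing absolute row sums gives $2\gamma\ge2(1-\min_i\pi_i)\ge1$.

\section{Analysis of the Emergent Behavior}\label{sec:analysis}

A \emph{schedule} is a choice of the sequences $\theta_i[\cdot]$ and $\tau_{ij}(\cdot)$, with the convention $\tau_{ii}(n):=n$. It is \emph{in-order} if every $\tau_{ij}(\cdot)$ is nondecreasing. This permits unbounded delays and any pattern of lost messages. The \emph{synchronous} schedule has $\theta_i[n]=1$ and $\tau_{ij}(n)=n$.

\subsection{The emergent clock}

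Define $t_i[0]:=0$ and
\begin{equation}\label{eq:clock}
t_i[n+1]:=t_i[n]+\theta_i[n]\sigma_i[n],\qquad
\sigma_i[n]:=\eps+\sum_jP_{ij}t_j[\tau_{ij}(n)]-t_i[n].
\end{equation}
On the synchronous schedule $t_i[n]=n/k$, which is the rescaled time axis of \cite{Heo} with unit time-scale parameter.

\begin{lemma}\label{lem:clock}
Let Assumption~\ref{as:net} hold. On every in-order schedule, $\sigma_i[n]\ge0$, so the clocks are nondecreasing. Moreover, for all $n\ge0$,
\begin{gather}
\sum_i\pi_i\sigma_i[n]+\sum_{i,j}\pi_iP_{ij}\big(t_j[n]-t_j[\tau_{ij}(n)]\big)=\frac1k,\label{eq:cons}\\
t_i[n]-t_j[n]\le h_{ij}/k\qquad(i,j\in\cN).\label{eq:skew}
\end{gather}
If also $\sum_n\theta_i[n]=\infty$ and $\tau_{ij}(n)\to\infty$ for all $i$ and $j\in\cN_i$, then $t_i[n]\to\infty$ for all $i$.
\end{lemma}

All terms in \eqref{eq:cons} are nonnegative, so the identity bounds every clock increment and the clock age of every message in use. The constant in \eqref{eq:skew} is optimal: if agent $j$ stays idle while the others run synchronously, then $t_i[n]\to h_{ij}/k$.

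\begin{remark}\label{rem:speed}
Suppose that all clocks are at least $a$ at iteration $n_0$. An update with $\theta_i=1$ that uses no data older than $n_0$ gives $t_i\ge a+1/k$. Hence the smallest clock gains at least $1/k$ each time all agents have made such an update.

For $\theta_i\equiv1$ and constant delays, $\tau_{ij}(n)=\max\{n-D_{ij},0\}$, sum \eqref{eq:cons} over $n$ and use \eqref{eq:skew}. This gives
\[
t_i[n]=\frac{n/k}{1+\sum_{l,j}\pi_lP_{lj}D_{lj}}+O(1/k)
\]
uniformly in $n$, with a constant that depends on the delays. This is the discrete counterpart of the slowdown factor found in \cite{Jeong}.
\end{remark}

\subsection{Limiting behavior as $k\to\infty$}

\begin{assumption}\label{as:lip}
There is $L>0$ such that, for all $i$, all $t,t'\ge0$, and all $x,x'\in\R^m$,
\[
\|f_i(t,0)\|\le L,\qquad
\|f_i(t,x)-f_i(t',x')\|\le L\|x-x'\|+L(1+\|x'\|)|t-t'| .
\]
\end{assumption}

For autonomous $f_i$ this is global Lipschitz continuity. It makes the implicit update uniquely solvable for $k>L\max_i|a_i|$. The blended dynamics is
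\begin{equation}\label{eq:blend}
\dot\s=f_\s(t,\s):=\sum_iq_ia_if_i(t,p_i\s).
\end{equation}
Its weights are those of the synchronous network, whatever the update rates are. Given a solution $\s(\cdot)$, put
\[
R:=\max_i\|x_i[0]/p_i-\s(0)\| .
\]

\begin{theorem}\label{thm:finite}
Let Assumptions~\ref{as:net} and~\ref{as:lip} hold, let $\s(\cdot)$ solve \eqref{eq:blend}, and let $T>0$. There are $C_T,k_T>0$ such that, for either update, every $k\ge k_T$, every initial state, and every in-order schedule,
\[
\|x_i[n]-p_i\s(t_i[n])\|\le C_T\,(R+1/k)\qquad\text{whenever } t_i[n]\le T .
\]
\end{theorem}

The blended dynamics may be oscillatory, chaotic, or unstable. Unlike \cite[Theorem~1]{Heo}, the bound retains the initial disagreement, because the way in which initial states are averaged depends on the schedule.

\subsection{Uniform convergence under stability of the trajectory}

\begin{assumption}\label{as:stab}
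The solution $\s(\cdot)$ of \eqref{eq:blend} is bounded on $[0,\infty)$. There are $\rho>0$, $r\in(0,\infty]$, and symmetric positive definite matrices $H(t)$, with $H$, $H^{-1}$, $\dot H$ bounded and $\dot H$ Lipschitz, such that
\[
\eta^\top H^2\big(f_\s(t,\s(t)+\eta)-f_\s(t,\s(t))\big)+\eta^\top H\dot H\eta\le-\rho\|H\eta\|^2
\]
for all $t\ge0$ and all $\eta\in\R^m$ with $\|H(t)\eta\|\le r$.
\end{assumption}

This is a contraction inequality in the sense of \cite{Slotine}, required only relative to one trajectory. The contraction condition of \cite[Assumption~4]{Heo} implies it for every solution, with constant $H$ and $r=\infty$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:net}--\ref{as:stab} hold, and for the explicit update let $b>0$. There are $k_0,c,C>0$ and $R_0\in(0,\infty]$ such that \eqref{eq:main} holds for every $k\ge k_0$, every in-order schedule, and every initial state with $R\le R_0$. If $r=\infty$, then $R_0=\infty$.

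Suppose in addition that the $f_i$ are autonomous, $H$ is constant, and $r=\infty$. Let $\ell$ be a common Lipschitz constant of the maps $a_if_i$ in the norm $\|H\cdot\|$, and set
\[
k^*:=\frac{2\gamma\ell^2}{\rho},\qquad
\bar k:=\begin{cases}\ell^2/(\rho b)&\text{(explicit update)},\\ 0&\text{(implicit update)}.\end{cases}
\]
Then $k_0$ can be any number greater than $\bar k+k^*$, with $c$ and $C$ depending on this choice.
\end{theorem}

The theorem needs no fairness condition. Fairness enters only through Lemma~\ref{lem:clock}, to make the first term of \eqref{eq:main} vanish in the limit. By \eqref{eq:skew} and the boundedness of $\dot\s$, one may replace each $t_i[n]$ in \eqref{eq:main} by the common time $t_1[n]$.

\begin{remark}
Under the assumptions of \cite{Heo}, take the synchronous schedule and let $\s(\cdot)$ be the equilibrium. Then \eqref{eq:main} gives the asymptotic $O(1/k)$ bound of \cite[Theorem~2]{Heo}, with a constant independent of the initial state. There are two reservations. First, our threshold serves all in-order schedules and may exceed the synchronous threshold of \cite{Heo}. Second, for the explicit update we need all $b_i$ to be positive, whereas \cite{Heo} needs only one. Example~\ref{ex:self} shows that this restriction cannot be removed.
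\end{remark}

\begin{remark}
The order $1/k$ is optimal. For $\mathcal W=\frac121_21_2^\top$, $a_i=1$, $f_1(x)=1-x$, and $f_2(x)=-1-x$, the blended equilibrium is $0$, while the network has the equilibrium $(1,-1)/(k+1)$.
\end{remark}

For smooth blended dynamics, the stability hypothesis is also necessary for local tracking that is uniform in the starting time. Say that a class of schedules has the \emph{tracking property} along $\s(\cdot)$ if there are $k_0,c,C,R_0>0$ such that \eqref{eq:main} holds for all $k\ge k_0$, all $R\le R_0$, all schedules in the class, and all shifted problems $f_i(t_0+\cdot,\cdot)$, $\s(t_0+\cdot)$ with $t_0\ge0$.

\begin{proposition}\label{prop:iff}
Let Assumptions~\ref{as:net} and~\ref{as:lip} hold, and for the explicit update let $b>0$. Let $\s(\cdot)$ be a bounded solution of \eqref{eq:blend}. Suppose that $\partial f_\s/\partial\s$ exists and is Lipschitz in time and state on a tube of fixed radius around $\s(\cdot)$. The following are equivalent.
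\begin{enumerate}
\item[(i)] The linearization of \eqref{eq:blend} along $\s(\cdot)$ is uniformly exponentially stable.
\item[(ii)] Assumption~\ref{as:stab} holds.
\item[(iii)] The class of all in-order schedules has the tracking property.
\item[(iv)] The synchronous schedule has the tracking property.
\end{enumerate}
If $f_\s$ is affine in the state, then (i) implies (ii) with $r=\infty$.
\end{proposition}

\section{Decentralized Implementation}\label{sec:design}

In the design procedure of \cite[Section~3.1]{Heo}, the numbers $a_i$, $1-b_i$, and $c_i$ are proportional to a locally chosen parameter $\delta_i$, and the procedure yields $b_i>0$. Hence \eqref{eq:async} replaces $\delta_i$ by $\theta_i[n]\delta_i$. By Theorem~\ref{thm:main}, each agent may vary this parameter between zero and its nominal value at every iteration, and $k$ need not be retuned.

The ordering condition is enforced by numbering the messages and discarding any that arrive after a newer one. If the node dynamics depend on time, each message also carries the sender's clock, and agent $i$ runs \eqref{eq:clock} with the $i$-th row of $P$.

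The first example shows why late messages must be discarded. If they are used, delays of order $\log k$ already cause an error that does not vanish as $k\to\infty$, under any choice of clock.

\begin{example}\label{ex:order}
Let $\mathcal W=\frac121_21_2^\top$, $p_i=a_i=1$, and $f_1(x)=f_2(x)=Jx$ with $J=\operatorname{diag}(-1,-2)$. Start both agents at $\s(0)=(1,1)$. The blended trajectory $\s(t)=(e^{-t},e^{-2t})$ lies on a parabola. For $k\ge4$, both updates keep all states in $[0,1]^2$.

Let $Q:=\lceil2\log_2k\rceil$. Suppose that one agent makes $Q$ consecutive updates with $\theta_i=1$, always reading the same value $y$. The iterated map has Lipschitz constant at most $1/2$ and fixed point $(I-2\eps J)^{-1}y$, so the result is $e^{2\eps J}y+O(\eps^2)$. Let a \emph{lap} consist of agent~1 doing this with a past value $y$ of agent~2, followed by agent~2 doing this with the result. After the lap, agent~2 holds $e^{4\eps J}y+O(\eps^2)$.

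Maintain two chains of values, both starting at $\s(0)$. In each round, advance the first chain by one lap and then the second by two laps. After $\lfloor k/4\rfloor$ rounds the chains are at $\s(1)+O(\eps)$ and $\s(2)+O(\eps)$, and agent~1 holds $\s(2)+O(\eps)$. Let agent~1 now update once, reading the first chain. Its state becomes
\[
\tfrac12\big(\s(1)+\s(2)\big)+O(\eps).
\]
This midpoint has positive distance from the parabola. No delay used exceeds $5Q$.
\end{example}

The second example concerns the self-weights in the explicit update.

\begin{example}\label{ex:self}
Let $m=1$, $\mathcal W=\left[\begin{smallmatrix}1/2&1/2\\1&0\end{smallmatrix}\right]$, $a_i=1$, $f_1=0$, and $f_2(x)=-x$. The blended dynamics $\dot\s=-\s/3$ is contractive, but $b_2=0$. Fix $k\ge1$.

Start a round with states $(\alpha,\beta)$ of opposite signs, and let both agents hold these values as messages throughout the round. Agent~2 updates once, to $\alpha-\eps\beta$. Agent~1 updates until its state has the sign of $\beta$ and modulus at least $(1-\eps/2)|\beta|$. The signs are again opposite, $|x_2|\ge|\alpha|$, and $|x_1|+|x_2|$ has grown by at least $\eps|\beta|/2$. Two rounds therefore multiply $|x_1|+|x_2|$ by at least $1+\eps/2$. The schedule is in-order and the trajectory is unbounded.
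\end{example}

\section{Applications}\label{sec:app}

The four algorithms of \cite[Section~4]{Heo}, with exact design parameters, use implicit updates and have contractive blended dynamics. Theorem~\ref{thm:main} applies to them from every initial state. The next two cases lie outside the assumptions of \cite{Heo} even on the synchronous schedule.

\subsection{Least squares with rank-deficient, time-varying data}

Use the weighted design of \cite[Section~3.2.2]{Heo}, for which $p_i=1$ and $q_ia_i$ is proportional to a prescribed weight $w_i>0$. Let
\[
f_i(t,x)=-\mathbf A_i(t)^\top\big(\mathbf A_i(t)x-\mathbf b_i(t)\big),
\]
with bounded Lipschitz data $\mathbf A_i(t)\in\R^{1\times m}$ and $\mathbf b_i(t)\in\R$. If $N<m$, the matrix $S(t):=\sum_iw_i\mathbf A_i(t)^\top\mathbf A_i(t)$ is always singular, so no constant metric gives contraction.

Suppose that $\int_t^{t+T}S\succeq\mu I$ for some $T,\mu>0$ and all $t\ge0$. This persistence of excitation makes $\dot\eta=-\nu S(t)\eta$ uniformly exponentially stable for every $\nu>0$ \cite{Anderson}. All blended trajectories are then bounded, and Proposition~\ref{prop:iff} gives Assumption~\ref{as:stab} with $r=\infty$. For large $k$, the agents follow the centralized gradient estimator according to \eqref{eq:main}, from every initial state and on every in-order schedule.

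\subsection{Blended dynamics with several equilibria}

Let the $f_i$ be autonomous and globally Lipschitz. Let $\s(t)\to\s^*$, where $f_\s$ is $C^1$ near $\s^*$ and has a Hurwitz Jacobian there. Then $f_\s$ is contractive near $\s^*$, with some rate $\rho$ in some norm $\|H_0\cdot\|$. Choose $T$ so that a tube of fixed radius around $\s(t)$, $t\ge T$, lies in this neighborhood.

Take $H(t)=\psi(t)H_0$, where $\psi$ is smooth, positive, nonincreasing, and eventually constant. On $[0,T]$ require $\dot\psi/\psi\le-\rho-\ell_0$, where $\ell_0$ is the Lipschitz constant of $f_\s$ in the norm $\|H_0\cdot\|$. Then Assumption~\ref{as:stab} holds for small $r$. For large $k$, agents started at $p_i\s(0)$ therefore remain within $O(1/k)$ of the scaled blended path. No in-order schedule can steer them to a different equilibrium.

\section{Conclusion}

With in-order messages, the network \eqref{eq:async} generates its own time axis, and on that axis all delays are $O(1/k)$. This yields finite-horizon and, under the stated stability and self-weight conditions, infinite-horizon tracking of blended trajectories with constants independent of the schedule. We have not optimized the dependence of these constants on the graph. Infinite-horizon tracking of limit cycles, whose phase is only neutrally stable, is not covered.

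\begin{thebibliography}{99}\small
\bibitem{JKim} J. Kim, J. Yang, H. Shim, J.-S. Kim, and J. H. Seo. Robustness of synchronization of heterogeneous agents by strong coupling and a large number of agents. \emph{IEEE Trans. Automat. Control}, 61(10):3096--3102, 2016.
\bibitem{LeeShim} J. G. Lee and H. Shim. A tool for analysis and synthesis of heterogeneous multi-agent systems under rank-deficient coupling. \emph{Automatica}, 117:108952, 2020.
\bibitem{JWKim} J. W. Kim, J. G. Lee, D. Lee, and H. Shim. A design method of distributed algorithms via discrete-time blended dynamics theorem. \emph{Automatica}, 159:111371, 2024.
\bibitem{Heo} J. Heo, H. Shim, and J. G. Lee. Toward a decentralized design framework for discrete-time distributed algorithms via their emergent dynamics. arXiv:2610.29656, 2026.
\bibitem{Jeong} S. Jeong, J. G. Lee, and H. Shim. Emergent behavior is robust to communication delays at the cost of slower system evolution. arXiv:2608.09038, 2026.
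\bibitem{BT} D. P. Bertsekas and J. N. Tsitsiklis. \emph{Parallel and Distributed Computation: Numerical Methods}. Prentice Hall, 1989.
\bibitem{Wu} X. Wu, C. Liu, S. Magn\'usson, and M. Johansson. Asynchronous distributed optimization with delay-free parameters. arXiv:2312.06508, 2023.
\bibitem{Tian} Y. Tian, Y. Sun, and G. Scutari. Achieving linear convergence in distributed asynchronous multi-agent optimization. arXiv:1803.10359, 2018.
\bibitem{Assran} M. Assran and M. Rabbat. Asynchronous gradient-push. arXiv:1803.08950, 2018.
\bibitem{Awerbuch} B. Awerbuch. Complexity of network synchronization. \emph{J. ACM}, 32(4):804--823, 1985.
\bibitem{Kushner} H. J. Kushner. \emph{Approximation and Weak Convergence Methods for Random Processes}. MIT Press, 1984.
\bibitem{Evans} L. C. Evans. The perturbed test function method for viscosity solutions of nonlinear PDE. \emph{Proc. Roy. Soc. Edinburgh Sect. A}, 111:359--375, 1989.
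\bibitem{Slotine} W. Lohmiller and J.-J. E. Slotine. On contraction analysis for non-linear systems. \emph{Automatica}, 34(6):683--696, 1998.
\bibitem{Anderson} B. D. O. Anderson. Exponential stability of linear equations arising in adaptive identification. \emph{IEEE Trans. Automat. Control}, 22(1):83--88, 1977.
\bibitem{Khalil} H. K. Khalil. \emph{Nonlinear Systems}, 3rd edition. Prentice Hall, 2002.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:clock}}

We have $\sigma_i[0]=\eps$. Suppose that $\sigma_j[n']\ge0$ for all $j$ and all $n'\le n$. Then the clocks are nondecreasing up to iteration $n+1$. Since $\tau_{ij}(n)\le\tau_{ij}(n+1)\le n+1$,
\[
\sigma_i[n+1]\ge\eps+\sum_jP_{ij}t_j[\tau_{ij}(n)]-t_i[n+1]=(1-\theta_i[n])\sigma_i[n]\ge0 .
\]
This proves the first claim. Multiplying the definition of $\sigma_i[n]$ by $\pi_i$, summing, and using $\pi^\top P=\pi^\top$ gives \eqref{eq:cons}.

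Monotonicity and $\sigma_i[n]\ge0$ give $t_i[n]\le\eps+\sum_lP_{il}t_l[n]$. Fix $j$, and let $P^{(j)}$ be $P$ with row and column $j$ deleted. The vector $v=(t_i[n]-t_j[n])_{i\ne j}$ satisfies $(I-P^{(j)})v\le\eps1_{N-1}$. By irreducibility, $(I-P^{(j)})^{-1}$ exists and is nonnegative. It maps $1_{N-1}$ to $(h_{ij})_{i\ne j}$, which proves \eqref{eq:skew}.

For the last claim, suppose that one clock is bounded. By \eqref{eq:skew} all clocks are bounded, so they converge. Since $\tau_{ij}(n)\to\infty$, each $\sigma_i[n]$ converges and the second sum in \eqref{eq:cons} tends to zero. Hence some $\sigma_i[n]$ has a positive limit. As $\sum_n\theta_i[n]=\infty$, this makes $t_i$ unbounded, a contradiction.\qed

\section{Proofs of Theorems~\ref{thm:finite} and~\ref{thm:main}}

Throughout, $\eps$ ranges over a bounded interval. The letter $C$ and the $O(\cdot)$ terms denote constants that depend only on this interval, the network parameters, $L$, $\sup\|\s\|$, $\rho$, and the bounds on $H$. In particular, they do not depend on the schedule.

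\subsection{The error recursion}

Put $z_i:=x_i/p_i$ and $g_i(t,z):=a_if_i(t,p_iz)/p_i$, so that $\sum_i\pi_ig_i=f_\s$. To a value $z$ with clock $t$ we attach the error $e:=H(t)(z-\s(t))$. Define
\begin{gather*}
G_i(t,y):=\dot HH^{-1}y+H\big(g_i(t,\s(t)+H^{-1}y)-\dot\s(t)\big),\\
\bar G:=\sum_i\pi_iG_i,\qquad u_i:=\sum_jZ_{ij}G_j .
\end{gather*}
Then $\bar G(t,0)=0$, and Assumption~\ref{as:stab} reads
\begin{equation}\label{eq:diss}
y^\top\bar G(t,y)\le-\rho\|y\|^2\qquad\text{for }\|y\|\le r .
\end{equation}
The correctors $u_i$ solve the Poisson equation
\begin{equation}\label{eq:poisson}
u_i-\sum_jP_{ij}u_j=G_i-\bar G .
\end{equation}

Let $\ell$ be a common Lipschitz constant of the $G_i$ in $y$. For constant $H$ we can use the $\ell$ of Theorem~\ref{thm:main}. Each $u_i$ is $\gamma\ell$-Lipschitz in $y$. By Assumption~\ref{as:lip}, $\dot\s$ is bounded and Lipschitz, and
\begin{equation}\label{eq:ureg}
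\|u_i(t,y)\|\le\gamma\ell\|y\|+C,\qquad
\|u_i(t,y)-u_i(t',y)\|\le C(1+\|y\|)|t-t'| .
\end{equation}
If $H$ is constant and the $f_i$ are autonomous, time enters only through $\s$ and $\dot\s$, and the factor $1+\|y\|$ can be replaced by $1$.

Fix one update, of agent $i$ at iteration $n$, and write $\theta:=\theta_i[n]$. For $j\in\cN_i\cup\{i\}$, let $z_j,t_j,e_j$ be the value, clock, and error of agent $j$ at iteration $\tau_{ij}(n)$. A superscript $+$ marks the quantities of agent $i$ at iteration $n+1$. A hat marks those at which $f_i$ is evaluated, so $\hat e=e_i$ in the explicit case and $\hat e=e^+$ in the implicit case.

Set $\omega_j:=\theta P_{ij}$ for $j\ne i$, and $\omega_i:=1-\theta(1-b_i)\ge b_i$. These weights sum to one, and
\begin{equation}\label{eq:step}
z^+=\sum_j\omega_jz_j+\theta\eps\,g_i(\hat t,\hat z),\qquad
t^+=\sum_j\omega_jt_j+\theta\eps .
\end{equation}
Let $d_j:=t^+-t_j$ and
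\[
K:=\max_{l,j}h_{lj}+2\max_{l\in\cN,\ j\in\cN_l}\frac1{\pi_lP_{lj}} .
\]
By \eqref{eq:cons}, $\sigma_i[n]\le\eps/\pi_i$ and $t_j[n]-t_j[\tau_{ij}(n)]\le\eps/(\pi_iP_{ij})$ for $j\in\cN_i$. Together with \eqref{eq:skew}, this gives $|d_j|\le K\eps$ and $0\le d_i\le\theta K\eps$. Put $\tilde\omega_j:=\omega_j$ for $j\ne i$, and $\tilde\omega_i:=\theta\omega_i$. Then $\tilde\omega_j\le\omega_j$, $\sum_j\tilde\omega_j\le2\theta$, and
\begin{equation}\label{eq:mom}
\sum_j\omega_jd_j=\theta\eps,\qquad
\omega_j|d_j|\le K\eps\tilde\omega_j,\qquad
\sum_j\omega_jd_j^2\le2K^2\theta\eps^2 .
\end{equation}
Since $\exp(x)\le1+x+x^2$ for $|x|\le1$, it follows that
\begin{equation}\label{eq:exp}
\sum_j\omega_j\exp(\lambda d_j)\le1+\lambda\theta\eps+2\lambda^2K^2\theta\eps^2
\qquad\text{if }|\lambda|K\eps\le1 .
\end{equation}

\begin{lemma}\label{lem:rec}
For $y\in\R^m$ put $w_j:=e_j-\eps u_j(t_j,y)-y$ and $w^+:=e^+-\eps u_i(t^+,y)-y$. Then
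\[
w^+=\sum_j\omega_jw_j+\theta\eps\,\bar G(t^+,y)+\xi,
\]
where
\begin{equation}\label{eq:xi}
\|\xi\|\le C\eps\sum_j\tilde\omega_j\|e_j-y\|+C\theta\eps\|\hat e-y\|+C\theta\eps^2(1+\|y\|).
\end{equation}
If $H$ is constant, then
\begin{equation}\label{eq:xi2}
\|\xi\|\le\theta\eps\ell\|\hat e-y\|+C\theta\eps^2(1+\|y\|).
\end{equation}
If, moreover, the $f_i$ are autonomous, the factor $1+\|y\|$ in \eqref{eq:xi2} can be replaced by $1$.
\end{lemma}

\begin{proof}
Write $H^+:=H(t^+)$ and $H_j:=H(t_j)$. Taylor's formula and \eqref{eq:mom} give
\[
\s(t^+)=\sum_j\omega_j\s(t_j)+\theta\eps\,\dot\s(t^+)+O(\theta\eps^2).
\]
Subtracting this from \eqref{eq:step} yields
\begin{equation}\label{eq:eplus}
e^+=\sum_j\omega_jH^+H_j^{-1}e_j+\theta\eps H^+\big(g_i(\hat t,\hat z)-\dot\s(t^+)\big)+O(\theta\eps^2).
\end{equation}
We have $H^+H_j^{-1}=I+d_j(\dot HH^{-1})(t^+)+O(d_j^2)$. Splitting $e_j=y+(e_j-y)$ and using \eqref{eq:mom}, the first sum in \eqref{eq:eplus} equals
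\[
\sum_j\omega_je_j+\theta\eps(\dot HH^{-1})(t^+)y
+O\Big(\eps\sum_j\tilde\omega_j\|e_j-y\|+\theta\eps^2\|y\|\Big).
\]
The remainder vanishes if $H$ is constant.

Next, $\hat z=\s(\hat t)+H(\hat t)^{-1}\hat e$ and $|\hat t-t^+|\le K\eps$. Hence
\[
\big\|H^+\big(g_i(\hat t,\hat z)-g_i(t^+,\s(t^+)+(H^+)^{-1}y)\big)\big\|
\le C\|\hat e-y\|+C\eps(1+\|y\|).
\]
For constant $H$ the first constant is $\ell$. If also the $f_i$ are autonomous, the second term is at most $C\eps$. Thus $e^+=\sum_j\omega_je_j+\theta\eps G_i(t^+,y)$ up to a remainder of the claimed size.

Finally, \eqref{eq:poisson} gives
\[
u_i(t^+,y)=\sum_j\omega_ju_j(t^+,y)+\theta\,(G_i-\bar G)(t^+,y).
\]
By \eqref{eq:ureg} and \eqref{eq:mom}, replacing $u_j(t^+,y)$ by $u_j(t_j,y)$ changes the sum by $O(\theta\eps(1+\|y\|))$. The change is $O(\theta\eps)$ in the autonomous case with constant $H$. Subtracting $\eps u_i(t^+,y)+y$ from $e^+$ proves the lemma.
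\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}

Let $k\ge K$. If $t_i[n]\le T$, then by Lemma~\ref{lem:clock} all clocks up to iteration $n$ lie in $[0,T+1]$, where $\s$ is bounded. Apply Lemma~\ref{lem:rec} on this interval with $H=I$ and $y=0$; its proof does not use \eqref{eq:diss}. Since $\|\hat e\|\le\|\hat w\|+C\eps$,
\[
\|w^+\|\le\sum_j\omega_j\|w_j\|+\theta\eps\ell\|\hat w\|+C_0\theta\eps^2 .
\]
Let $M$ be the maximum of $C_0\eps$ and the initial values of $\|w\|$, so that $M\le C(R+\eps)$. Put $W(t):=M\exp((2\ell+2)t)$. By \eqref{eq:exp} with $\lambda=-(2\ell+2)$, for large $k$,
\[
\sum_j\omega_jW(t_j)\le\big(1-(\ell+1)\theta\eps\big)W(t^+).
\]

Assume inductively that $\|w_j\|\le W(t_j)$ for the values used in the update. Since $C_0\eps\le W(t^+)$,
\[
\|w^+\|\le(1-\theta\eps\ell)W(t^+)+\theta\eps\ell\|\hat w\| .
\]
In the explicit case $\|\hat w\|\le W(t_i)\le W(t^+)$. In the implicit case $\hat w=w^+$, and $\eps\ell<1$ for large $k$. In both cases $\|w^+\|\le W(t^+)$. Since $\|e\|\le\|w\|+C\eps$, the theorem follows.\qed

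\subsection{Proof of Theorem~\ref{thm:main}}

Let $\kappa:=2\eps\gamma\ell$ and require $k_0>2\gamma\ell$. Then $\kappa$ is bounded away from $1$ for $k\ge k_0$. In the second part of the theorem this requirement is automatic, because \eqref{eq:diss} gives $\ell\ge\rho$ and hence $k^*\ge2\gamma\ell\ge\ell$. The inequality $k>\ell$ also makes the implicit update uniquely solvable there.

Define
\[
\Psi_i(t,e,y):=2y^\top\big(e-\eps u_i(t,y)\big)-\|y\|^2,\qquad
V_i(t,e):=\max_{y\in\R^m}\Psi_i(t,e,y).
\]
Since $2\eps|y^\top(u_i(t,y)-u_i(t,0))|\le\kappa\|y\|^2$, the maximum is attained, and
\begin{equation}\label{eq:Vb}
\frac{\|e-\eps u_i(t,0)\|^2}{1+\kappa}\le V_i(t,e)\le\frac{\|e-\eps u_i(t,0)\|^2}{1-\kappa}.
\end{equation}

\begin{lemma}\label{lem:gap}
For any $t,e,y$, let $\Delta:=V_i(t,e)-\Psi_i(t,e,y)\ge0$ and $w:=e-\eps u_i(t,y)-y$. Then
\[
\|w\|\le\frac\kappa2\|y\|+\sqrt{2\Delta},\qquad
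\|e-y\|\le\kappa\|y\|+\sqrt{2\Delta}+C\eps .
\]
\end{lemma}

\begin{proof}
For the first bound we may assume that $\beta:=\|w\|-\kappa\|y\|/2$ is positive. For $y':=y+aw/\|w\|$ with $a\ge0$,
\begin{align*}
\Delta\ge\Psi_i(t,e,y')-\Psi_i(t,e,y)
&=2a\|w\|-a^2-2\eps\,y'^\top\big(u_i(t,y')-u_i(t,y)\big)\\
&\ge2a\beta-(1+\kappa)a^2 .
\end{align*}
Taking $a=\beta/2$ gives $\Delta\ge\beta^2/2$. The second bound follows from the first and \eqref{eq:ureg}.
\end{proof}

\emph{1) One update.}
Write $V^+:=V_i(t^+,e^+)$ and $V_j:=V_j(t_j,e_j)$. Let $y$ attain the maximum that defines $V^+$, and set $\Delta_j:=V_j-\Psi_j(t_j,e_j,y)$. We use this $y$ in Lemma~\ref{lem:rec}. Note that $\Psi=\|y\|^2+2y^\top w$. Lemma~\ref{lem:gap} with $\Delta=0$ gives
\begin{equation}\label{eq:Vy}
(1-\kappa)\|y\|^2\le V^+\le2\|y\|^2,
\end{equation}
and Lemma~\ref{lem:rec} gives
\begin{equation}\label{eq:Vid}
V^+=\sum_j\omega_j(V_j-\Delta_j)+2\theta\eps\,y^\top\bar G(t^+,y)+2y^\top\xi .
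\end{equation}

Insert Lemma~\ref{lem:gap} into \eqref{eq:xi}. In the implicit case the gap belonging to $\hat e$ is zero. In the explicit case it is $\Delta_i$, and $\theta\le\tilde\omega_i/b$. In both cases
\[
2\|y\|\|\xi\|\le C\eps\|y\|\sum_j\tilde\omega_j\sqrt{\Delta_j}+C\theta\eps^2(\|y\|+\|y\|^2).
\]
Now $C\eps\|y\|\sqrt{\Delta_j}-\Delta_j\le C^2\eps^2\|y\|^2/4$, while $\tilde\omega_j\le\omega_j$ and $\sum_j\tilde\omega_j\le2\theta$. Therefore
\begin{equation}\label{eq:Vgen}
V^+\le\sum_j\omega_jV_j+2\theta\eps\,y^\top\bar G(t^+,y)+C\theta\eps^2(\|y\|+\|y\|^2).
\end{equation}
If $\|y\|\le r$ and $k_0$ is large, \eqref{eq:diss} turns this into
\begin{equation}\label{eq:Vdec}
V^+\le\sum_j\omega_jV_j-2\theta\eps\rho_0\|y\|^2+C\theta\eps^2\|y\|
\end{equation}
with $\rho_0=\rho/2$.

In the second part of the theorem we use \eqref{eq:xi2} instead. It gives
\[
2\|y\|\|\xi\|\le4\theta\eps^2\gamma\ell^2\|y\|^2+2\theta\eps\ell\|y\|\sqrt{2\Delta_i}+C\theta\eps^2\|y\|,
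\]
where the middle term occurs only in the explicit case. That term is at most $b\Delta_i+2\theta\eps^2\ell^2\|y\|^2/b$, and $b\le\omega_i$. Hence \eqref{eq:Vid} yields \eqref{eq:Vdec} for all $k\ge k_0$, with
\[
\rho_0=\rho\Big(1-\frac{\bar k+k^*}{k_0}\Big)>0 .
\]

In either part, $C\eps^2\|y\|\le\eps\rho_0\|y\|^2+C^2\eps^3/(4\rho_0)$. With \eqref{eq:Vy}, inequality \eqref{eq:Vdec} gives
\begin{equation}\label{eq:Vfin}
\Big(1+\frac{\theta\eps\rho_0}2\Big)V^+\le\sum_j\omega_jV_j+\frac{\theta\eps\rho_0}2\,C_1\eps^2
\end{equation}
for a constant $C_1$ independent of the schedule and of $k\ge k_0$.

\emph{2) Induction along the schedule.}
Choose $c>0$ with $2cK\le k_0$ and $2c+8c^2K^2/k_0\le\rho_0/2$. Let $V^0$ be the largest initial value of the $V_i$. By \eqref{eq:Vb}, $V^0\le C(R+\eps)^2$. Put
\[
W(t):=V^0\exp(-2ct)+C_1\eps^2 .
\]
By \eqref{eq:exp} with $\lambda=2c$,
\[
\sum_j\omega_jW(t_j)+\frac{\theta\eps\rho_0}2\,C_1\eps^2\le\Big(1+\frac{\theta\eps\rho_0}2\Big)W(t^+).
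\]
Thus, if $V_j\le W(t_j)$ for the values used in the update and $\|y\|\le r$, then \eqref{eq:Vfin} gives $V^+\le W(t^+)$.

It remains to check $\|y\|\le r$ when $r<\infty$. The bound $y^\top\bar G(t^+,y)\le\ell\|y\|^2$ holds for all $y$. So \eqref{eq:Vy}, \eqref{eq:Vgen}, and the induction hypothesis give
\[
(1-\kappa)\|y\|^2\le W(0)+C\eps\|y\|^2+C\eps^2\|y\| .
\]
For large $k$ this implies $\|y\|\le C(R+\eps)$. Keep the constants already chosen, enlarge $k_0$, and choose $R_0>0$ so that $C(R_0+1/k_0)\le r$. This closes the induction.

Every value of every agent therefore satisfies $V_i(t,e)\le W(t)$. By \eqref{eq:Vb},
\[
\|e\|\le\sqrt{2W(t)}+C\eps\le C\exp(-ct)R+C\eps .
\]
Since $x_i-p_i\s(t)=p_iH(t)^{-1}e$, this is \eqref{eq:main}.\qed

\section{Proof of Proposition~\ref{prop:iff}}

Let $A(t):=\frac{\partial f_\s}{\partial\s}(t,\s(t))$, which is bounded and Lipschitz. Let $\Phi$ be its transition matrix.

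(i)$\Rightarrow$(ii). Put $M(t):=\int_t^\infty\Phi(v,t)^\top\Phi(v,t)\,dv$. By the converse Lyapunov theorem for linear systems \cite[Theorem~4.12]{Khalil}, $M$ is bounded, uniformly positive definite, and satisfies $\dot M=-A^\top M-MA-I$. Hence $\dot M$ is bounded and Lipschitz. The matrix square root is smooth on positive definite matrices, so $H:=M^{1/2}$ has the required regularity. Since $\eta^\top H\dot H\eta=\frac12\eta^\top\dot M\eta$, the left side of the inequality in Assumption~\ref{as:stab} equals $-\frac12\|\eta\|^2+O(\|\eta\|^3)$, uniformly in $t$. This gives (ii) for small $r$. If $f_\s$ is affine in the state, the cubic term is absent and $r=\infty$.

(ii)$\Rightarrow$(iii). The constants in Theorem~\ref{thm:main} depend only on bounds that remain valid after a time shift.

(iii)$\Rightarrow$(iv). The synchronous schedule is in-order.

(iv)$\Rightarrow$(i). Fix $t_0\ge0$ and $\|\eta\|\le R_0$. Let $\s_\eta$ solve \eqref{eq:blend} with $\s_\eta(t_0)=\s(t_0)+\eta$, and start the shifted network at $x_i[0]=p_i\s_\eta(t_0)$. By Theorem~\ref{thm:finite}, $x_i[\lfloor kt\rfloor]\to p_i\s_\eta(t_0+t)$ as $k\to\infty$. Passing to the limit in \eqref{eq:main} gives
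\[
p_i\|\s_\eta(t_0+t)-\s(t_0+t)\|\le Ce^{-ct}\|\eta\| .
\]
Differentiating at $\eta=0$ gives $\|\Phi(t_0+t,t_0)\|\le Ce^{-ct}/p_i$ for all $t_0,t\ge0$, which is (i).\qed

\end{document}
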